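# The Price of Non-Hierarchical Partitions: Minimax Rates for Piecewise Constant Signals, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic CART and the Optimal Regression Tree search over decision trees, but the signals they target are constant on the blocks of an arbitrary rectangular partition of $\{1,\dots,n\}^d$. We ask whether this larger class is statistically harder when $d$ is not treated as a constant. For Gaussian noise of known variance $\sigma^2$ and all $3\le k\le N=n^d$, we find the minimax mean squared error over signals with $k$ pieces, up to absolute constants. For $k\le\sqrt N$ it has order
$$\sigma^2\frac kN\Big(\log(dn)+\log(8D)\log\log(8D)\Big),\qquad D=\min\{d,\log_2 2k\}.$$
For decision trees, in the same range, the second term is absent. So the price of dropping the tree structure is at most of order $\log\log d$, and this is attained. The main step is a sharp count of rectangular partitions with $k$ blocks. We make no claim about computing the estimator efficiently.

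## 1. Introduction

- Dyadic CART (Donoho, 1997) minimizes a penalized sum of squares over recursive dyadic partitions.
- The Optimal Regression Tree (ORT) of Chatterjee and Goswami (2021) does the same over all decision trees.
- Chatterjee and Goswami compare both estimators with the best rectangular partition, which need not come from a tree.

Their analysis lets constants depend on the dimension. This hides any statistical difference between trees and general partitions. We determine that difference.

### 1.1 Setup

Let $d\ge1$, $n\ge2$, $L=[n]^d$ and $N=n^d$. We observe $y=\theta^*+\sigma Z\in\mathbb R^L$, where $Z$ is standard Gaussian and $\sigma>0$ is known. Write $\mathrm{MSE}(\hat\theta,\theta^*)=N^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$.

A *rectangle* is a product $R=R_1\times\dots\times R_d$ of nonempty integer intervals. By a *partition* we mean a partition of $L$ into rectangles, its *blocks*. A partition is *hierarchical*, or a *decision tree*, if it arises from $\{L\}$ by repeatedly cutting one block into two rectangles. We write $\Pi\theta$ for the array of blockwise means of $\theta$.

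Let $k_{\rm all}(\theta)$ be the least size of a partition on whose blocks $\theta$ is constant. Define $k_{\rm tree}(\theta)$ likewise with hierarchical partitions.

Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and **absolute**.

### 1.2 Minimax risk

For $a\in\{\rm all,tree\}$ put
$$\mathfrak R_a=\inf_{\hat\theta}\ \sup_{k_a(\theta^*)\le k}\mathrm{MSE}(\hat\theta,\theta^*).$$
Chatterjee and Goswami prove $\mathfrak R_{\rm all}\le C\sigma^2\frac kN\log N$. They also prove a lower bound of order $\sigma^2\frac kN\log(eN/k)$, with a constant depending on $d$.

Their upper bound rests on $p(d,n,k)\le N^{Ck}$, where $p(d,n,k)$ is the number of partitions with at most $k$ blocks. This charges $d\log n$ per block. A tree costs only about $\log(dn)$ per block, since it is specified by its shape and its cuts. A general partition has no such description.

### 1.3 Main question

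**Q:** *Uniformly in the dimension, are signals with $k$ rectangular pieces harder to estimate than decision trees with $k$ leaves? If so, by how much?*

## 2. All rectangular partitions: main results

Define
$$\varphi(t)=\log(8t)\log\log(8t)\ \ (t\ge1),\qquad D=D_k=\min\{d,\log_2 2k\},\qquad h_k=\log(dn)+\varphi(D_k).$$

**Theorem 1 (Number of partitions).** For all $k\ge1$,
$$\log p(d,n,k)\le Ckh_k .$$
If $3\le k\le\sqrt N$, then also $\log p(d,n,k)\ge ckh_k$.

Let $\hat\Pi$ minimize $\|y-\Pi y\|^2+\lambda|\Pi|h_{|\Pi|}$ over all partitions, and put $\hat\theta_\lambda=\hat\Pi y$.

**Theorem 2 (Oracle risk bound).** If $\lambda\ge C\sigma^2$, then for every $\theta^*$,
$$\mathrm{MSE}(\hat\theta_\lambda,\theta^*)\le\frac1N\min_\Pi\Big(3\|\theta^*-\Pi\theta^*\|^2+2\lambda|\Pi|h_{|\Pi|}\Big).$$

**Theorem 3 (Minimax risk).** Let $3\le k\le N$ and $\nu=\min\{n,\lceil N/k\rceil\}$. Then
$$\mathfrak R_{\rm all}\asymp\sigma^2\min\Big\{1,\ \frac kN\big(\log(d\nu)+\varphi(D)\big)\Big\}.$$
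If $3\le k\le\sqrt N$, then
$$\mathfrak R_{\rm all}\asymp\sigma^2\frac kN\big(\log(dn)+\varphi(D)\big),\qquad \mathfrak R_{\rm tree}\asymp\sigma^2\frac kN\log(dn).$$

The restriction $k\ge3$ is needed. For $d=1$ and $k=2$ the rate is $\sigma^2\log\log n/n$ (Gao, Han and Zhang, 2020).

### 2.1 Comparing trees with all partitions: earlier results

In the plane, a partition with $k$ blocks can be refined to a tree with at most $2k$ leaves (Berman, DasGupta and Muthukrishnan, 2002). In dimension three, order $k^{4/3}$ leaves may be needed (Hershberger, Suri and Tóth, 2005). In growing dimension the gap can be superpolynomial (Savický, 2002). So Theorem 1 cannot be obtained by refining to a tree.

For trees themselves, the logarithmic dependence on $d$ is known. See Xu, Ghosh and Tan (2026), who also treat random design.

For $n=2$, Alon, Balogh and Potapov (2024) estimate the total number of partitions. They also count partitions into points and subcubes of a fixed dimension, and their construction already shows that the cost per block is not $O(\log d)$. For general $k$, we know of no published upper bound with polylogarithmic cost per block in $d$.

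The expression $\log d\log\log d$ occurs in the Korshunov–Kuznetsov theorem (see Pippenger, 2003). It says that order $2^d/(\log d\log\log d)$ subcubes are necessary and sufficient to write a random subset of $\{0,1\}^d$ as a union, with overlaps allowed. Our lower bound needs disjoint subcubes, and we prove that version in Section 4.

### 2.2 Summary of main results

For $3\le k\le\sqrt N$,
$$\mathfrak R_{\rm all}/\mathfrak R_{\rm tree}\asymp1+\varphi(D)/\log(dn).$$
In this range, for large $d$:

- The ratio is bounded if $\log n\ge\log d\log\log d$, or if $\log k\le d^{1/\log\log d}$.
- It never exceeds $C\log\log d$.
- It has order $\log\log d$ if, for example, $n\le d$ and $k\ge2^{\sqrt d}$.
- The best constant in a bound $\mathfrak R_{\rm all}\le C_d\,\sigma^2k\log n/N$, valid for all $n$ and $k$, has order $\log d\log\log d$. The earlier bound gave order $d$.

## 3. Proof of the upper bound in Theorem 1

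Fix $k$ and put $\ell=\log(8dn)$. All partitions in this section have at most $k$ blocks.

Two partitions are *$s$-close* if each block of either meets at most $s$ blocks of the other. For $s\ge8$, let $\mathcal N(\Gamma,s)$ be the set of partitions $s$-close to $\Gamma$, and let
$$f(s)=\frac1k\max_\Gamma\log|\mathcal N(\Gamma,s)|.$$
Then $\log p(d,n,k)=kf(8N)$.

We first reduce $s$ from $8N$ to $C\ell^4$, at a cost of $C\ell$ per block. We then count the remaining partitions by a sweep through the lattice.

### 3.1 Every block resembles a neighbour

The *ends* of an integer interval $[a,b]$ are $a-1$ and $b$. A *vertex* of a rectangle $T$ is a vector $v$ such that each $v_j$ is an end of $T_j$. There are $2^d$ vertices.

A lattice point $x$ *touches* $v$ if $x_j\in\{v_j,v_j+1\}$ for all $j$. Put
$$r(v,R)=\#\{j:v_j\text{ is not an end of }R_j\},\qquad \delta(T,R)=\#\{j:T_j\ne R_j\}.$$
If $R$ contains a point touching $v$, it contains exactly $2^{r(v,R)}$ such points.

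The next lemma extends the familiar parity count of corners in a tiling (see Wagon, 1987). In it, $L$ serves as a formal symbol, distinct from all blocks.

**Lemma 4 (Anchors).** Let $\Pi\in\mathcal N(\Gamma,s)$ and $0<q\le1$. Let $S_1$ contain each block of $\Pi$ independently with probability $q$. For $T\in\Pi$ and a vertex $v$ of $T$, let $B(T,v)\in\Gamma$ contain the point of $T$ touching $v$. One can choose
$$P(T,v)\in(S_1\setminus\{T\})\cup\{L\}$$
so that the *anchor* $Q(T,v)=P(T,v)\cap B(T,v)$ has two properties.

1. It contains a point touching $v$.
2. The average $\bar\delta_T=2^{-d}\sum_v\delta(T,Q(T,v))$ does not depend on whether $T\in S_1$, and
$$\mathbb E\bar\delta_T\le3(1-q)/q+7\log s.$$

*Proof.* Write $B=B(T,v)$. List the blocks of $\Pi$ other than $T$ that contain a point of $B$ touching $v$ as $P_1,\dots,P_m$, in nondecreasing order of $r_i=r(v,P_i\cap B)$. Put $P_{m+1}=L$ and $r_{m+1}=r(v,B)$. Counting the points of $B$ that touch $v$ gives
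$$1+2^{r_1}+\dots+2^{r_m}=2^{r_{m+1}}.$$
Hence, for each $i\le m+1$, the number $1+\sum_{i'<i}2^{r_{i'}}$ is a positive multiple of $2^{r_i}$. By induction, $r_i\le i-1$.

Let $P(T,v)$ be the first member of the list that lies in $S_1\cup\{L\}$. Then $r=r(v,Q(T,v))$ satisfies $\mathbb P(r\ge i)\le(1-q)^i$, so $\mathbb Er\le(1-q)/q$.

Now fix $S_1$, and let $v$ be a uniform vertex of $T$. If $T_j\ne R_j$, some end of $T_j$ is not an end of $R_j$. So every fixed rectangle $R$ satisfies
$$\mathbb E_v2^{-r(v,R)}\le(3/4)^{\delta(T,R)}.$$
By closeness, $Q(T,v)$ takes at most $s^2$ values. Summing over them gives
$$\mathbb E_v\big[(4/3)^{\delta(T,Q(T,v))}2^{-r}\big]\le s^2 .$$
Jensen's inequality yields $\bar\delta_T\le3\,\mathbb E_vr+7\log s$. Take expectations over $S_1$. ∎

### 3.2 Describing a small set of blocks

We use the following theorem of Edmonds (1973). If every nonempty set of non-root vertices of a rooted directed multigraph is entered by at least $K$ arcs, then there are $K$ arc-disjoint spanning trees directed away from the root.

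**Lemma 5.** Let $0<q\le1$. The number of sets $S_0$ of at most $qk$ rectangles that are contained in some member of $\mathcal N(\Gamma,s)$ is at most
$$\exp\big(Ck\ell(1+q\log s)\big).$$
In particular, $f(s)\le C\ell\log s$.

*Proof.* Let $S_0\subset\Pi\in\mathcal N(\Gamma,s)$. Draw $S_1$ as in Lemma 4 and put $S=S_0\cup S_1$. Since $\mathbb E|S|\le2qk$ and $\bar\delta_T$ is independent of the event $T\in S$, some outcome satisfies
$$\sum_{T\in S}(\bar\delta_T+\log s)\le\Lambda:=6k+16qk\log s .$$

Form a multigraph on $S\cup\{L\}$, rooted at $L$. For each $T\in S$ and each vertex $v$ of $T$, add an arc from $P(T,v)$ to $T$ of weight $\delta(T,Q(T,v))$.

Let $U\subset S$ be nonempty and let $\omega\in\{\pm1\}^d$. Choose $x$ maximizing $\langle\omega,x\rangle$ over the union of the blocks in $U$. Let $T\in U$ contain $x$, and let $v$ be the vertex of $T$ in direction $\omega$. Every other point touching $v$ has a larger inner product with $\omega$, so $P(T,v)\notin U$. Different $\omega$ give different arcs. Thus at least $2^d$ arcs enter $U$.

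The lightest of the $2^d$ trees given by Edmonds' theorem has weight at most $\sum_{T\in S}\bar\delta_T\le\Lambda$. In this tree, reattach each child $T$ of $L$ to the corresponding block $B(T,v)$. We obtain a forest whose roots are the blocks of $\Gamma$. The set $S_0$ is recovered from the following data.

- The shape of the forest, with the members of $S_0$ marked: at most $C^k$ choices.
- For each node whose parent $P$ is in $S$, the relevant block $B$ among the at most $s$ blocks of $\Gamma$ meeting $P$: at most $s^{|S|}\le e^\Lambda$ choices.
- For each node, the sides in which it differs from its anchor. With separators, these form a word of length at most $\Lambda+k$ over an alphabet of size $dn^2+1$.

The total number of choices is at most $e^{C\ell\Lambda}$. For the last assertion take $q=1$. ∎

### 3.3 A small set of blocks forces closeness

The next lemma is a fingerprint argument in the style of Kleitman and Winston (1982). The choice of $F$ follows the spread arguments of Alweiss, Lovett, Wu and Zhang (2021). The set $G$ is a net in the sense of Haussler and Welzl (1987).

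**Lemma 6.** Let $\mathcal C$ be a family of at most $e^{Hk}$ partitions, where $H\ge1$, and let $0<q\le1$. One can assign to every $\Pi\in\mathcal C$ sets $F,G\subset\Pi$, with $|F|\le qk$ and $|G|\le2qk$, so that partitions with the same pair $(F,G)$ are $2H/q^2$-close.

*Proof.* Put $t=H/q$, and let $\mathcal C(F)$ consist of the members of $\mathcal C$ containing $F$. Choose $F\subset\Pi$ maximal subject to
$$|\mathcal C(F)|\le e^{-t|F|}|\mathcal C|.$$
Since $\Pi\in\mathcal C(F)$, we have $|F|\le qk$.

Let $\mathcal L(F)$ be the set of rectangles that belong to at least a fraction $e^{-t}$ of the members of $\mathcal C(F)$. Then $|\mathcal L(F)|\le ke^t$. By maximality of $F$, we have $\Pi\subset\mathcal L(F)$.

Call $R\in\mathcal L(F)$ *heavy* for $\Pi$ if it meets more than $2t/q$ blocks of $\Pi$. Select each block of $\Pi$ independently with probability $q$. The expected number of heavy rectangles meeting no selected block is at most $ke^te^{-2t}\le qk$. For each of them, add one block that meets it. Some outcome gives a set $G$ of at most $2qk$ blocks such that every heavy rectangle meets one of them.

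Suppose $\Pi'$ has the same pair, and let $R\in\Pi'\subset\mathcal L(F)$. If $R$ were heavy for $\Pi$, it would meet a member of $G\subset\Pi'$, and hence equal it. Then $R$ would be a block of $\Pi$, which is not heavy. The same holds with $\Pi$ and $\Pi'$ exchanged. ∎

Apply Lemma 6 to $\mathcal N(\Gamma,s)$, with $H=C\ell\log s$ and $q=1/\log s\le1/2$. By Lemma 5, at most $e^{Ck\ell}$ pairs $(F,G)$ occur. Therefore
$$f(s)\le C\ell+f(C\ell\log^3s).$$
Since $\log(8N)\le d\ell$, one application takes $s=8N$ to at most $Cd^3\ell^4$. The logarithm of this is at most $C\ell$, so a second application gives
$$f(8N)\le C\ell+f(C\ell^4).\tag{1}$$

### 3.4 The sweep

**Lemma 7.** For $s\ge8$,
$$f(s)\le C\big(\ell+\log s\cdot\log(sD)\big).$$

*Proof.* Fix $\Gamma$. We describe $\Pi\in\mathcal N(\Gamma,s)$ to a decoder who knows $\Gamma$.

**Step 1: questions.** The *origin* $a(R)$ of a rectangle is its coordinatewise smallest point. The decoder scans $L$ in lexicographic order. Suppose that $\Pi$ is known on all points before $x$, and let $T$ be a block already seen.

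We have $x\in T$ exactly when $x\ge a(T)$ and all the points $a(T)+(x_j-a(T)_j)e_j$ lie in $T$. So the decoder already knows whether $x\in T$, unless
$$x=a(T)+te_j\quad\text{for some }j\text{ and }t\ge1,\qquad\text{and}\qquad x-e_j\in T.$$
In that case we call $(T,j,x)$ a *question*. Its answer is yes if $x\in T$.

If no block already seen contains $x$, then $x$ is the origin of a new block. Hence the answers determine $\Pi$. There are at most $kdn$ questions.

**Step 2: four kinds of questions.** Let $B\in\Gamma$ contain $x$. Let $O$ be the set of origins of the nonempty intersections of a block of $\Pi$ with a block of $\Gamma$. Thus $|O|\le sk$.

- Suppose $x-e_j\in B$. The question is *hinted* if, for some $i\ne j$, we have $x-e_i\in B$ and the points $x-e_i$ and $x-e_i-e_j$ lie in different blocks of $\Pi$. Otherwise it is *plain*.
- Suppose $x-e_j\notin B$. The question is *open* if $x\in O$, and *closed* otherwise.

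A closed question has answer no, because otherwise $x$ would be the origin of $T\cap B$.

At each $x$, the decoder takes the hinted and plain questions first. It can tell these apart from the earlier points. Their answers settle, for every $i$ with $x-e_i\in B$, whether $x$ and $x-e_i$ lie in the same block of $\Pi$. They therefore settle whether $x\in O$. So the decoder knows the kind of each question before it needs the answer.

**Step 3: few questions are hinted or open.** For a hinted question $(T,j,x)$, let $P\in\Pi$ contain the point $x-e_i$ in the definition. Then
$$a(P)_j=x_j>a(T)_j,\qquad a(P)_{j'}\le a(T)_{j'}\quad(j'\ne j).$$
So $T$ and $P$ determine the question. Both meet $B$, and hence there are at most $ks^2$ hinted questions.

An open question is determined by $(x,j)$. The line through $x$ in direction $j$ contains a second point of $O$, namely $a(T)$. Let $\xi$ be uniform on $O$. By the chain rule for entropy,
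$$\sum_j\mathrm{Ent}\big(\xi_j\mid\xi_i,\ i\ne j\big)\le\log|O|.$$
The $j$th term is at least $\log2$ times the probability that the line through $\xi$ in direction $j$ contains a second point of $O$. So there are at most $|O|\min\{d,\log_2|O|\}$ open questions.

In total, at most $3s^2Dk$ questions are hinted or open.

**Step 4: predictions.** The decoder predicts yes for each plain question.

For the other questions we use Lemma 4 with $q=1$. Let $v$ be the coordinatewise smallest vertex of $T$, and write $Q(T,v)=P\cap B_0$. Here $B_0\in\Gamma$ contains $a(T)$.

Every point touching $v$ is coordinatewise at most $a(T)$. So either $P=L$, or $P$ has already been seen inside $B_0$ and $a(P)\le a(T)$. When $T$ first appears, we name $P$ among these at most $s$ possibilities.

For a hinted or open question $(T,j,x)$, the decoder predicts no exactly when $x_j-1$ is the largest element of $Q(T,v)_j$.

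To make this prediction when $P\ne L$, it needs to know which $t\le x_j$ belong to $P_j$. Let $z$ be $a(P)$ with its $j$th coordinate replaced by $t$. Then $t\in P_j$ exactly when $z\in P$, and $z\le x$. If $z\ne x$, this point has been scanned. If $z=x$, then $a(T)$ lies on the segment from $a(P)$ to $z$, so $z\notin P$. Thus the prediction is available.

If $T_j=Q(T,v)_j$, these predictions for $(T,j)$ are all correct. Otherwise at most two are wrong. So $T$ contributes at most $2\delta(T,Q(T,v))$ mistakes on hinted and open questions.

**Step 5: a random orientation.** Before scanning, reverse each axis independently with probability $1/2$. For every $T$, the vertex $v$ of Step 4 is now uniform. By Lemma 4, the expected number of mistakes on hinted and open questions is at most $14k\log s$.

It remains to count mistakes on plain questions. Let $u$ be any vertex of $T$, and let $z\in T$ touch it. Let $o_1,\dots,o_d$ be the signed unit vectors pointing out of $T$ at $u$. Put
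$$J=\{i:z+o_i\in B(T,u)\}.$$
Call $j\in J$ *innermost at $u$* if, for every $i\in J\setminus\{j\}$, the points $z+o_i$ and $z+o_i+o_j$ lie in the same block of $\Pi$.

At most one direction is innermost at $u$. Indeed, if both $i$ and $j$ were, a single block would contain $z+o_i$ and $z+o_j$. Being a rectangle, it would contain $z$ and so equal $T$. This is impossible, since $z+o_i\notin T$.

Let $v^j$ be the vertex of $T$ that differs from $v$ only in coordinate $j$. If a plain question $(T,j,x)$ has answer no, then $x-e_j$ touches $v^j$, and $j$ is innermost at $v^j$. Each $v^j$ is uniform. Hence the expected number of such mistakes for $T$ is at most
$$\sum_j\mathbb P(j\text{ is innermost at }v^j)=\sum_j\mathbb P(j\text{ is innermost at }v)\le1.$$

**Step 6: counting.** By Markov's inequality, with probability at least $1/2$ there are at most $4k$ mistakes on plain questions and at most $56k\log s$ other mistakes. So one orientation achieves both bounds for at least half of $\mathcal N(\Gamma,s)$.

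Each of these partitions is determined by the choices in Step 4 and by the positions of the mistakes within two sequences: the plain questions, and the hinted or open ones.

For $M\ge1$, a set of at most $Mk$ elements has at most $M^W(1+1/M)^{Mk}\le e^kM^W$ subsets of size at most $W$. Therefore
$$|\mathcal N(\Gamma,s)|\le2\,s^ke^{2k}(dn)^{4k}(3s^2D)^{56k\log s}.\qquad∎$$

### 3.5 Conclusion

By (1) and Lemma 7,
$$\frac1k\log p(d,n,k)\le C\big(\ell+\log\ell\cdot\log(8D)\big).$$
For $b>0$ we have $b\log\ell\le\ell+b\log b$. Taking $b=\log(8D)$ gives the upper bound in Theorem 1. Its lower bound is proved at the end of Section 5.

## 4. An approximation result for random signs

The term $\varphi(D)$ in the risk comes from the following fact: a random sign array has a partition whose blocks contain, on average, at least $c\varphi(d)$ points.

**Proposition 8.** Let $g$ consist of independent uniform signs on a rectangle of volume $M$ with $d$ sides, each of length at least $2$. Then
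$$\mathbb E\,k_{\rm all}(g)\le CM/\varphi(d).$$

The proof is a version of the nibble of Rödl (1985). Each round uses new coordinates, which preserves exact independence.

*Proof.* We first treat the cube $\{0,1\}^d$, and may assume that $d$ is large. It suffices to partition $\{g=1\}$ into $C2^d/\varphi(d)$ subcubes in expectation, since the same then holds for $\{g=-1\}$. Put $b=\lfloor\sqrt d\rfloor$.

**One round.** Let $A\subset\{0,1\}^{wb}$ contain each point independently with probability $t$, where
$$t^{-(2^w-1)}\le b^w.\tag{2}$$
Divide the coordinates into $w$ groups of size $b$, and consider the subcubes with exactly one free coordinate in each group. Mark each independently with probability
$$\pi=\tfrac12\,3^{-w}b^{-w}t^{-(2^w-1)}.$$
A marked subcube contained in $A$ is *live*. Remove every live subcube that meets no other live subcube.

Condition on a subcube being live. At most $\binom wi2^{w-i}b^{w-i}$ others meet it in an $i$-dimensional face, and each is live with conditional probability $\pi t^{2^w-2^i}$. Since $(2^i-1)/i$ is increasing, (2) gives $t^{-(2^i-1)}\le b^i$ for $0\le i\le w$. So the expected number of other live subcubes meeting it is at most
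$$\tfrac12\,3^{-w}\sum_i\binom wi2^{w-i}=\tfrac12 .$$
Thus each point is removed with probability at least $\frac12b^w\pi t^{2^w}=t3^{-w}/4$. By symmetry, this probability is the same for all points.

**Iteration.** Start with $\{g=1\}$ and $t_0=1/2$. In each round, take $wb$ unused coordinates. Apply the procedure, with independent marks, in every fibre in which only these coordinates vary.

Earlier rounds acted only along other coordinates. So the points of a current fibre have survived independently, with a common deterministic probability $t_i$, as the procedure requires.

Stop once $t_i\le(\log b)^{-2}$. Until then, $u=\log b/\log(1/t_i)$ satisfies $\sqrt{\log b}\le u\le\log_2b$. Let $w=w_i$ be the largest integer with $(2^w-1)/w\le u$, which is condition (2).

By maximality, $2^{w+1}>(w+1)u$. Hence $w+1>\log_2u$, and
$$2^{w_i}\ge\tfrac12u\log_2u\ge c\,\varphi(d)/\log(1/t_i).$$

By the arithmetic-geometric mean inequality, $2^{(w-1)/2}\le(2^w-1)/w\le u$. So $3^w\le4(\log_2b)^4$, and the process stops within $C\log^5d$ rounds. It uses at most $C\sqrt d\log^6d\le d$ coordinates.

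The expected number of removed subcubes is
$$2^d\sum_i\frac{t_i-t_{i+1}}{2^{w_i}}\le\frac{C2^d}{\varphi(d)}\int_0^1\log(1/t)\,dt=\frac{C2^d}{\varphi(d)}.$$
Make the surviving points singletons. Their expected number is at most $2^d(\log b)^{-2}\le C2^d/\varphi(d)$.

**General rectangles.** Divide each side into consecutive pairs and at most one singleton. This divides the rectangle into cubes. Pairs cover at least $2/3$ of each side. By Hoeffding's inequality, at most a fraction $e^{-2d/9}$ of the points lie in cubes of dimension less than $d/3$. Make those points singletons, and apply the cube case to the remaining cubes. ∎

## 5. Proofs of the risk bounds

### 5.1 A generic result for unions of subspaces

The next lemma is standard; compare Birgé and Massart (2001) and Chatterjee and Goswami (2021).

**Lemma 9.** Let $\mathcal F$ be a family of partitions, with penalties satisfying
$$\sum_{\Pi\in\mathcal F}2^{|\Pi|}e^{-\mathrm{pen}(\Pi)/(16\sigma^2)}\le1.$$
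Let $\hat\Pi$ minimize $\|y-\Pi y\|^2+\mathrm{pen}(\Pi)$ over $\mathcal F$, and put $\hat\theta=\hat\Pi y$. Then
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\min_{\Pi\in\mathcal F}\big(3\|\theta^*-\Pi\theta^*\|^2+2\,\mathrm{pen}(\Pi)\big).$$

*Proof.* Fix $\Pi$ and put $\theta=\Pi\theta^*$. Optimality gives
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\mathrm{pen}(\Pi)+2\sigma\langle Z,\hat\theta-\theta\rangle-\mathrm{pen}(\hat\Pi).$$
Let $\chi_{\Pi'}$ be the squared norm of the projection of $Z$ on the span of $\theta$ and the block indicators of $\Pi'$. Then
$$2\sigma\langle Z,\hat\theta-\theta\rangle\le\tfrac12\|\hat\theta-\theta^*\|^2+\tfrac12\|\theta-\theta^*\|^2+4\sigma^2\chi_{\hat\Pi}.$$
Since $\mathbb Ee^{\chi_{\Pi'}/4}\le2^{|\Pi'|}$, Jensen's inequality and the hypothesis give
$$\mathbb E\max_{\Pi'\in\mathcal F}\big(4\sigma^2\chi_{\Pi'}-\mathrm{pen}(\Pi')\big)\le0 .$$
Combine the three displays. ∎

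**Proof of Theorem 2.** By the upper bound in Theorem 1, the sum in Lemma 9 is at most $\sum_{j\ge1}2^j\exp\big((C-\lambda/(16\sigma^2))jh_j\big)$. This is at most $1$ once $\lambda/\sigma^2$ exceeds an absolute constant. ∎

We also record the case of a constant penalty. Suppose all members of $\mathcal F$ have at most $k$ blocks, and $\theta^*$ is constant on the blocks of one of them. Then
$$\mathbb E\|\hat\theta-\theta^*\|^2\le32\sigma^2(k+\log|\mathcal F|).\tag{3}$$

### 5.2 Upper bounds in Theorem 3

There are at most $(4dn)^k$ trees with at most $k$ leaves, so (3) gives the bound for $\mathfrak R_{\rm tree}$.

The estimator $y$ shows that $\mathfrak R_{\rm all}\le\sigma^2$, which settles the case $\nu=1$. Theorem 2 settles the case $\nu=n$.

Suppose $2\le\nu<n$. Then $\nu\ge N/k$ and $k>n^{d-1}\ge d$. Cut $L$ into windows along a uniformly shifted grid of mesh $\nu$. A rectangle $T$ meets on average
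$$\prod_j\Big(1+\frac{|T_j|-1}\nu\Big)\le1+\frac{|T|-1}\nu$$
windows. So for any partition with at most $k$ blocks, some shift cuts it into at most $2k$ blocks.

Let $\mathcal F$ consist of all partitions with at most $2k$ blocks that refine one of the grids. There are $\nu^d\le\nu^k$ shifts, and at most $4^k$ ways to allocate numbers of blocks to the windows. Partitions of a window embed into those of $[\nu]^d$ by repeating last slices. Theorem 1 therefore gives
$$\log|\mathcal F|\le Ck\big(\log(d\nu)+\varphi(D)\big).$$
Now apply (3).

### 5.3 Lower bounds in Theorem 3

We use a standard consequence of the inequalities of Le Cam and Fano (Tsybakov, 2009, Chapter 2):

> If a class closed under scalar multiplication contains $K\ge2$ distinct arrays whose pairwise distances are within a factor $3$ of one another, then its minimax MSE is at least $c\sigma^2(\log K)/N$.

Constant arrays alone give $N\mathfrak R_{\rm all}\ge c\sigma^2$.

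**Trees.** Put $m=\lfloor k/3\rfloor$. Suppose a hierarchical partition has $m'\in[m/2,m]$ blocks, each having at least $V\ge2$ distinct proper slices of the form $\{x_j=a\}$.

In each block, take the indicators of $V$ such slices, centre them within the block, and normalize them. These unit vectors have pairwise inner products in $[-1,0]$. Choosing one in each block and adding gives an array with $k_{\rm tree}\le3m'\le k$.

A Hamming ball of radius $m'/4$ occupies at most a fraction $\min\{e^{-m'/8},(2V^{-3/4})^{m'}\}$ of $[V]^{m'}$. Hence there are at least $\max\{2,V^{cm'}\}$ choices that pairwise differ in at least $m'/4$ blocks. The corresponding arrays have distances between $\sqrt{m'/2}$ and $2\sqrt{m'}$. Thus
$$N\mathfrak R_{\rm all}\ge N\mathfrak R_{\rm tree}\ge c\sigma^2k\log V.\tag{4}$$

Two values of $V$ are available.

- *$V=\nu$, if $\nu\ge2$.* When $m\le n^{d-1}$, make $m$ blocks without cutting the first coordinate. Otherwise cut each line in the first direction into $\lfloor m/n^{d-1}\rfloor$ nearly equal segments. Each has length at least $\lfloor N/m\rfloor\ge\nu$.
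- *$V=n\lfloor d/2\rfloor$, if $d\ge2$ and $k\le\sqrt N$.* Make $m$ blocks by cutting only the first $\lceil d/2\rceil$ coordinates.

For $k\le\sqrt N$ we have $\nu\ge\sqrt n$. So (4) proves the lower bound for trees.

**General partitions.** We claim that
$$N\mathfrak R_{\rm all}\ge c\sigma^2\min\{N,k\varphi(D)\}.\tag{5}$$

Start from side lengths $(2,1,\dots,1)$. Increase the sides by one, in cyclic order, until reaching $(n,\dots,n)$. The volume $M$ at most doubles at each step. The number of sides of length at least $2$ is $w=\min\{d,\lfloor\log_2M\rfloor\}$.

Given side lengths $(n_j)$ in this sequence, take a sign array on $\prod_{j\le w}[n_j]$. Extend it by zero to $[n]^w$, and then constantly along the other coordinates. This adds at most $w$ blocks. By Proposition 8 and Markov's inequality, at least half of the $2^M$ resulting arrays satisfy
$$k_{\rm all}\le C_1M/\varphi(w),$$
where $C_1$ is absolute.

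Take the last member of the sequence with $C_1M/\varphi(w)\le k$. If there is none, then $k$ is bounded and (5) is immediate.

Otherwise, either $M=N$ or the next member satisfies $k<C_1M'/\varphi(w')$. In the second case $D\le w'+C$, so $k\varphi(D)\le CM'\le2CM$. In both cases,
$$M\ge c\min\{N,k\varphi(D)\}.$$

We may assume $M\ge16$. Any half of $\{\pm1\}^M$ contains at least $e^{M/8}/2\ge e^{M/16}$ vectors at pairwise Hamming distance at least $M/4$. The distances between the corresponding arrays are within a factor $2$ of one another. This proves (5).

Now (5) supplies the term $\varphi(D)$ in Theorem 3, and (4) supplies $\log\nu$. The term $\log d$ comes from (4) if $k\le\sqrt N$. If $k>\sqrt N$, it comes from (5), because then $D\ge d/2$.

Finally, for $k\le\sqrt N$ we have $\nu\ge\sqrt n$ and $kh_k\le CN$. This gives the simplified formula and completes the proof of Theorem 3. ∎

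**Lower bound in Theorem 1.** Let $3\le k\le\sqrt N$. Theorem 3 and (3) give
$$k+\log p(d,n,k)\ge ckh_k.$$
In the construction with $V=\nu$, each of the $m'$ blocks may be cut in two or left whole. So $\log p(d,n,k)\ge m'\log2\ge ck$. The two inequalities give the claim. ∎

## 6. Concluding remarks

- The extra term $\varphi(D)$ has a counterpart on each side of the proof. In the lower bound, a block can extend in about $\log\log D$ directions, each chosen among polynomially many in $D$. In the sweep, a block causes about $\log s$ mistakes, each costing $\log(sD)$.
- Theorem 2 concerns a search over all partitions. Whether the rate in Theorem 3 can be attained in time polynomial in $N$, with absolute constants, is left open.
- For $k>\sqrt N$ we have determined the risk for all partitions, but not for trees.
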